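# INTERIOR CONVERGENCE RATES FOR REGULARIZED SOLUTIONS OF ABEL EQUATIONS: BOUNDARY POLLUTION AND ITS REMOVAL

Claude

*Autonomous unpublished manuscript*

AMS subject classifications. Primary 62G05; secondary 62G20, 45E10, 47A52.

Key words and phrases. Method of regularization, Abel's equation, boundary effects, pointwise bias, Wiener–Hopf factorization, particle size distribution.

## SUMMARY

A smooth function $g$ is estimated from discrete noisy values of $Kg$, where $K$ is an Abel operator of order $\alpha\in(0,1)$ with smooth coefficient, by penalizing the $k$th derivative. We ask whether boundary effects stay near the boundary, as they do in spline smoothing. They do not. Under a smooth design density and a discrepancy condition, we find the leading bias that the initial endpoint produces at interior points. It generically dominates the usual order $\lambda$, where $\lambda$ is the smoothing parameter, and slows the pointwise rate. Each unpenalized monomial added to the regression gains one power of the bandwidth, and exactly $k$ are needed to reach order $\lambda$ for every smooth $g$. For the pure Abel kernel, with uniform design and $k\ge2$, the other endpoint biases the total mass. This affects normalized density estimates in stereology.

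## 1. Introduction

The solution of an integral equation is often wanted only at points well inside its interval of definition. It then matters whether the treatment of the endpoints affects the estimate there. We study this question for the model

$$y_{in}=(Kg)(x_{in})+\varepsilon_{in},\qquad (Kh)(x)=\frac1{\Gamma(\alpha)}\int_0^x a(x,t)(x-t)^{\alpha-1}h(t)\,dt. \tag{1.1}$$

Here $1\le i\le n$, $x_{in}\in[0,1]$, $0<\alpha<1$, $a\in C^\infty([0,1]^2)$, and $a(x,x)=1$. The Abel equation of Nychka and Cox (1989) is the case $\alpha=\frac12$, $a\equiv1$, apart from a constant factor and the reflection $x=1-u$.

Fix an integer $k\ge1$. Let $W^k_{2,BC}$ consist of the functions in the Sobolev space $W_2^k[0,1]$ with $h(0)=\dots=h^{(k-1)}(0)=0$. The estimators minimize

$$\frac1n\sum_{i=1}^n\{y_{in}-(Kh)(x_{in})-p(x_{in})\}^2+\lambda\int_0^1 (h^{(k)})^2, \tag{1.2}$$

and are given by $\hat g=\hat h+K^{-1}\hat p$. There are two kinds.

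- The *constrained estimator* has $h\in W^k_{2,BC}$ and $p=0$. This is the estimator of Nychka and Cox. For it we set $N=0$.
- The *free estimator with $N$ monomials*, $0\le N\le k$, has $h\in W_2^k$ and $p$ a polynomial of degree less than $N$. The case $N=0$ is ordinary regularization without boundary conditions.

Convergence in integrated norms is treated by Nychka and Cox (1989), Lukas (1988), and Bissantz et al. (2007). Gorenflo and Yamamoto (1999) and Della Valle and Pouchol (2021) construct Hilbert scales for Abel operators, and identify the boundary conditions that their rates require. Rice and Rosenblatt (1983) showed that effects near the boundary can dominate the integrated squared bias. For smoothing splines these effects decay exponentially with the distance from the boundary, measured in bandwidths (Nychka, 1995). Pointwise results for spectral methods, mainly in deconvolution, are given by Bissantz and Holzmann (2013). We know of no earlier determination of the interior bias of (1.2).

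We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to constants, valid for large $n$. The $L_2(0,1)$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Their analogues for the empirical distribution $F_n$ of the design carry a subscript $n$. The letter $I$ denotes an arbitrary compact interval in $(0,1)$. Put

$$m=k+\alpha,\qquad \theta=\pi/(2m).$$

The following assumptions are used throughout.

**I.** *The errors have mean zero. There are constants $s_n>0$ such that, for each $I$ and uniformly in $\phi$,*

$$s_n\|\phi 1_I\|_n^2\lesssim E\langle\varepsilon,\phi\rangle_n^2\lesssim s_n\|\phi\|_n^2 .$$

**II.** *There is a distribution function $F$ with a strictly positive density $f\in C^\infty[0,1]$ such that $d_n=\sup|F_n-F|\to0$.*

**III.** *The function $g$ is in $C^\infty[0,1]$. The parameter $\lambda=\lambda_n$ is nonrandom, and the bandwidth $\delta=(\lambda/f(0))^{1/(2m)}$ satisfies $\delta\to0$ and $d_n\lesssim\delta^{N+\alpha+3/2}$.*

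Let $\ell(x,t)$, $t<x$, be the kernel of $K^{-1}$ off the diagonal; see (2.2). Define

$$\ell_N(x)=f(0)\,\frac{\partial^N}{\partial t^N}\,\frac{\ell(x,t)}{f(t)}\Big|_{t=0}.$$

If $a\equiv f\equiv1$, then $\ell_N(x)=(-1)^Nx^{-\alpha-N-1}/\Gamma(-\alpha-N)$, which has no zeros. In general $\ell_N$ is asymptotic to this function as $x\downarrow0$. For $0\le j\le2k$ and $0\le N<k$, put

$$\beta_j=\prod_{l=1}^j\frac{\cos(l-1)\theta}{\sin l\theta},\qquad
M_N=(-1)^{k-1}\,\frac{\sin k\theta}{\cos N\theta}\;
\frac{\prod_{l=N+2}^{N+k}\cos l\theta}{\prod_{l=1}^{k-1-N}\cos l\theta\;\prod_{l=N+1}^{2N}\sin l\theta}. \tag{1.3}$$

These numbers are nonzero, since $m$ is not an integer and $2k\theta<\pi$.

**Theorem 1.1.** *Assume I–III. Uniformly for $x\in I$, each of the estimators has*

$$\operatorname{Var}\hat g(x)\asymp s_n\delta^{-2\alpha-1},$$

*and its bias is as follows.*

(a) *For the free estimator with $N<k$,*

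$$E\hat g(x)-g(x)=\delta^{m+N+1}\{M_N\,g^{(k)}(0)\,\ell_N(x)+o(1)\}.$$

(b) *For the constrained estimator, if the first nonzero derivative of $g$ at $0$ has order $r$, where $0\le r<k$,*

$$E\hat g(x)-g(x)=-\delta^{r+\alpha+1}\{\beta_{k-1-r}\,g^{(r)}(0)\,\ell_0(x)+o(1)\}.$$

(c) *For the free estimator with $N=k$, and for the constrained estimator when $g\in W^k_{2,BC}$,*

$$E\hat g(x)-g(x)=O(\lambda).$$

*In cases* (a) *and* (c), *the fitted curve $K\hat g$ has bias $O(\lambda)$ uniformly on $I$.*

The proof is completed in Section 4. Since $\lambda\asymp\delta^{2m}$, the powers of $\delta$ in (a) and (b) dominate $\lambda$. Let $\nu$ be $m+N+1$, $r+\alpha+1$, or $2m$ in the three cases. Balancing squared bias and variance, and using $\nu\ge N+1$ to check III, gives the rates.

**Corollary 1.2.** *Assume I, II, $g\in C^\infty[0,1]$, and $d_n^2\lesssim s_n\to0$. Then $\delta\asymp s_n^{1/(2\nu+2\alpha+1)}$ satisfies III and gives*

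$$E\{\hat g(x)-g(x)\}^2\lesssim s_n^{2\nu/(2\nu+2\alpha+1)},\qquad 0<x<1 .$$

*In cases* (a) *and* (b), *if the leading bias coefficient is nonzero at $x$, no sequence satisfying III gives a smaller order.*

For example, let $\alpha=\frac12$, $k=2$, and $a\equiv f\equiv1$. Ordinary regularization has bias

$$\lambda^{7/10}\Big\{\frac{\tan(\pi/5)}{4\sqrt\pi}\,g''(0)\,x^{-3/2}+o(1)\Big\}.$$

The rates of Corollary 1.2 at every interior point are then as follows.

| Estimator | Condition on $g$ | Mean squared error |
|---|---|---|
| constrained | $g(0)\ne0$ | $\asymp s_n^{3/5}$ |
| constrained | $g(0)=0\ne g'(0)$ | $\asymp s_n^{5/7}$ |
| constrained | $g(0)=g'(0)=0$ | $\lesssim s_n^{5/6}$ |
| free, $N=0$ | $g''(0)\ne0$ | $\asymp s_n^{7/9}$ |
| free, with intercept | $g''(0)\ne0$ | $\asymp s_n^{9/11}$ |
| free, with intercept and slope | none | $\lesssim s_n^{5/6}$ |

**Remarks.** Nychka and Cox expected their boundary conditions to be dispensable for integrated error bounds. For pointwise estimation the conditions matter: when $g(x)=x^2$ in the example, dropping them slows convergence at every interior point. The loss does not appear in the order of the interior bias of the fitted curve. It is repaired by fitting an intercept and a slope whose true values are known to be zero.

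The term $K^{-1}\hat p$ is integrable but may be unbounded at $0$. We make no claim about the error at the endpoints, or about data-driven choices of $\lambda$.

The phenomenon resembles pollution from corners in finite element methods, where adding singular functions is a standard remedy (Wahlbin, 1991). Our interior estimate uses the cutoff iteration of Nitsche and Schatz (1974). Eubank and Speckman (1990) added polynomials to trigonometric regression to reduce boundary bias. Wiener–Hopf factors like ours occur in Kuznetsov (2011) and Kwaśnicki (2011), and related methods are applied to fractional eigenvalue problems by Chigansky and Kleptsyna (2019). For integer $m$, the $\beta_j$ are the coefficients of the Butterworth polynomial, and similar trigonometric products appear in Kalyabin (2004).

Section 2 contains norm estimates and the variance bounds. Section 3 solves a limiting problem on the half-line. Section 4 shows that the interior bias is governed by a moment of that solution. Section 5 treats the total mass and the application to stereology.

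## 2. The Space of Fitted Curves

Functions on $[0,1]$ are extended by zero to the left. Let $J^t$ and $D^t$ be fractional integration and differentiation, with Laplace multipliers $s^{-t}$ and $s^t$. Put $e_\sigma(x)=x^\sigma/\Gamma(\sigma+1)$ for $x>0$, and let $H^t$ denote the $L_2$ Sobolev space of order $t$.

We begin with the classical reduction to an equation of the second kind. The operator $J^{1-\alpha}K$ has a smooth kernel equal to $1$ on the diagonal. Hence $K=J^\alpha(1+V_0)$ and $(1+V_0)^{-1}=1+V$, where $V_0$ and $V$ are Volterra operators with smooth kernels. An integration by parts in $VD^\alpha=VDJ^{1-\alpha}$ gives

$$K^{-1}=(1+V)D^\alpha=D^\alpha+K_1, \tag{2.1}$$

where $K_1$ has kernel $a_1(x,t)(x-t)^{-\alpha}$ with $a_1$ smooth. Thus

$$\ell(x,t)=(x-t)^{-\alpha-1}/\Gamma(-\alpha)+a_1(x,t)(x-t)^{-\alpha}. \tag{2.2}$$

Let $S_N=\{\alpha,\alpha+1,\dots,m-1\}\cup\{0,\dots,N-1\}$. For $S\subseteq S_k$, let $\mathcal W_S$ consist of the functions

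$$w=J^mz+\sum_{\sigma\in S}c_\sigma e_\sigma,\qquad z\in L_2(0,1),$$

with norm $|||w|||=\|w\|+\delta^m\|z\|$. The representation is unique because $J^mz=O(x^{m-1/2})$. We write $z_\phi$ for the $z$ belonging to a function $\phi$.

We have $w=Kh+p$, where

$$p=\sum_{j<k}c_je_j,\qquad h=(1+V)\Big(J^kz+\sum_{j<k}c_{\alpha+j}e_j\Big).$$

The map $1+V$ is an automorphism of $W_2^k$ and of $W^k_{2,BC}$, and it preserves the first nonzero Taylor coefficient at $0$. So the fitted curves form $\mathcal W_S$, with $S=\emptyset$ for the constrained estimator and $S=S_N$ for the free one.

Put $Tw=h^{(k)}$ and

$$B(w,\phi)=\langle w,\phi\rangle_n+\lambda\langle Tw,T\phi\rangle .$$

Differentiating the formula for $h$ shows that, for $q=2$ and $q=\infty$,

$$\|Tw-z\|_{L_q}\lesssim\|c_{m-1}+Jz\|_{L_q}+\sum_{j\le k-2}|c_{\alpha+j}|. \tag{2.3}$$

Fix $\eta\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and write $\eta_R=\eta(\cdot/R)$. The function $\zeta_\sigma=D^m[(1-\eta)e_\sigma]$ is smooth and vanishes near $0$. As $x\to\infty$,

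$$\zeta_\sigma=e_{\sigma-m}+O(x^{-m-1}),\qquad J\zeta_\sigma=e_{\sigma-m+1}+O(x^{-m}). \tag{2.4}$$

Here $e_{-1}=e_{-2}=\dots=0$ on $x>0$. In particular, if $\sigma\in S_k$, then $\zeta_\sigma\in L_1\cap L_2$ and $J\zeta_\sigma$ is bounded.

**Lemma 2.1.** *The following hold uniformly for $w,\phi\in\mathcal W_{S_k}$.*

(i) *$|c_\sigma|\lesssim\delta^{-\sigma-1/2}|||w|||$. The function $w_0=w-\sum c_\sigma\eta_\delta e_\sigma$ satisfies $\|w_0\|_{H^t(-\infty,1)}\lesssim\delta^{-t}|||w|||$ for $0\le t\le m$.*

(ii) *Each of the following is $\lesssim|||w|||$:*

$$\delta^{1/2}\sup|w|,\qquad \delta^{\alpha+1/2}\sup_I|K^{-1}w|,\qquad \delta^{m-1/2}\big(\sup|Jz|+\sup|Tw-z|\big).$$

(iii) *$\|(w\phi)'\|_{L_1}\lesssim\delta^{-1}|||w|||\,|||\phi|||$, and*

$$\Big|\int w\phi\,d(F_n-F)\Big|\lesssim (d_n/\delta)\,|||w|||\,|||\phi||| .$$

(iv) *$B(w,w)\asymp|||w|||^2$ and $|\langle g^{(k)},Tw\rangle|\lesssim\delta^{1/2-m}|||w|||$.*

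**Proof.** The $L_2(0,\delta)$ norm of $J^mz$ is $\lesssim\delta^m\|z\|$, so that of $\sum c_\sigma e_\sigma$ is $\lesssim|||w|||$. Scaling and linear independence give the bounds on $c_\sigma$. Next, $w_0=J^mz_0$ with

$$z_0=z+\sum c_\sigma\delta^{\sigma-m}\zeta_\sigma(\cdot/\delta),$$

so $|||w_0|||\lesssim|||w|||$. Since $J^m$ maps $L_2(0,1)$ boundedly into $H^m(-\infty,1)$, interpolation proves (i).

Extend $w_0$ to the line with the same Sobolev bounds. Fourier inversion and Cauchy–Schwarz give

$$\sup|D^tw_0|\lesssim\delta^{-t-1/2}|||w|||,\qquad 0\le t<m-\tfrac12.$$

The terms $c_\sigma\eta_\delta e_\sigma$ are $O(\delta^{-1/2}|||w|||)$ and are supported away from $I$. Thus $t=0$ and $t=\alpha$ give the first two bounds in (ii). Taking $t=m-1$ bounds $Jz_0$, and hence $Jz$. Then (2.3) completes (ii).

For (iii), use

$$\|w'\phi\|_{L_1}\lesssim\|w_0'\|\,\|\phi\|+\sup|\phi|\sum|c_\sigma|\delta^\sigma$$

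and the integration by parts bound $|\int u\,d(F_n-F)|\le d_n\|u'\|_{L_1}$.

The first part of (iv) follows from (ii), (iii), and $d_n/\delta\to0$. The second follows from (ii) after integrating $\langle g^{(k)},z\rangle$ by parts. Q.E.D.

By (iv), the estimators exist and are unique for large $n$. From now on, $w$ denotes the bias of the fitted curve,

$$w=E(K\hat g)-Kg,$$

so that the bias of $\hat g$ is $K^{-1}w$. Define, for $\phi\in\mathcal W_{S_k}$,

$$\mathcal R(\phi)=B(w,\phi)+\lambda\langle g^{(k)},T\phi\rangle .$$

The normal equations say that

$$\mathcal R(\phi)=0,\qquad\phi\in\mathcal W_S. \tag{2.5}$$

Put $\mu=m$ in cases (a) and (c) of Theorem 1.1, and $\mu=r+\alpha$ in case (b).

**Lemma 2.2.** $|||w|||\lesssim\delta^{\mu+1/2}$.

**Proof.** In cases (a) and (c), take $\phi=w$ in (2.5) and use Lemma 2.1(iv). In case (b), the coefficients $c_\sigma$ of $w$ are those of $-Kg$. They do not depend on $n$, they vanish for $\sigma<\mu$, and $c_\mu=-g^{(r)}(0)$. Hence $|||w-w_0|||\lesssim\delta^{\mu+1/2}$. Now take $\phi=w_0$. Q.E.D.

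**Lemma 2.3.** *$\operatorname{Var}\hat g(x)\asymp s_n\delta^{-2\alpha-1}$ uniformly on $I$.*

**Proof.** Let $G\in\mathcal W_S$ satisfy $B(G,\phi)=(K^{-1}\phi)(x)$ for all $\phi\in\mathcal W_S$. Then $\hat g(x)-E\hat g(x)=\langle\varepsilon,G\rangle_n$. Lemma 2.1 gives $|||G|||\lesssim\delta^{-\alpha-1/2}$, which proves the upper bound.

Choose $\Phi\in C_c^\infty(-1,1)$ with $D^\alpha\Phi(0)=1$, and put $\phi(t)=\Phi((t-x)/(R\delta))$. Then $(K^{-1}\phi)(x)=(R\delta)^{-\alpha}+O(1)$, whereas

$$\lambda|\langle TG,T\phi\rangle|\lesssim\delta^{m-\alpha-1/2}(R\delta)^{1/2-m}=R^{1/2-k}(R\delta)^{-\alpha}.$$

For a large fixed $R$ it follows that $\langle G,\phi\rangle_n\gtrsim\delta^{-\alpha}$. Since $\|\phi\|_n\lesssim\delta^{1/2}$, we get $\|G1_{I'}\|_n\gtrsim\delta^{-\alpha-1/2}$ for a slightly larger interval $I'$. Now apply Assumption I. Q.E.D.

## 3. Boundary Layers on the Half-Line

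Let $\mathcal H_S$ consist of the functions $W=J^mZ+\sum_{\sigma\in S}C_\sigma e_\sigma$ with $W,Z\in L_2(0,\infty)$. Its inner product is

$$[W,\Phi]=\int_0^\infty (W\Phi+Z_WZ_\Phi).$$

Call $W\in\mathcal H_{S_k}$ a *layer* if it is orthogonal to $C_c^\infty(0,\infty)$. The space $\mathcal H_\emptyset$ consists of the $H^m(\mathbb R)$ functions supported in $[0,\infty)$, and $C_c^\infty(0,\infty)$ is dense in it. A layer is therefore determined by its coefficients $C_\sigma$. For a layer, the numbers

$$\Lambda(\sigma)=[W,\eta_Re_\sigma]=\int W\eta_Re_\sigma-R^{\sigma-m}\int Z\,\zeta_\sigma(\cdot/R),\qquad\sigma\in S_k, \tag{3.1}$$

do not depend on $R>0$. This section computes them.

For $\operatorname{Re}s>0$, define

$$\Theta(s)=\exp\Big\{\frac1\pi\int_0^\infty\frac{s\log(1+\xi^{2m})}{s^2+\xi^2}\,d\xi\Big\}.$$

**Lemma 3.1.** *The function $\Theta$ extends to a zero-free $C^{2k}$ function on $\operatorname{Re}s\ge0$. It satisfies $\Theta(s)=s^m\Theta(1/s)$, and $\Theta(s)\Theta(-s)=1+|s|^{2m}$ on the imaginary axis. As $s\to0$,*

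$$\Theta(s)=\sum_{l=0}^{2k}\beta_ls^l+o(|s|^{2k}),\qquad\frac1{\Theta(s)}=\sum_{l=0}^{2k}\beta_l(-s)^l+o(|s|^{2k}). \tag{3.2}$$

**Proof.** The exponent is a Cauchy integral of $\log(1+|\xi|^{2m})$, whose derivatives through order $2k$ are locally Hölder continuous. The Plemelj–Privalov theorem (Muskhelishvili, 1953) gives the boundary regularity and the boundary modulus. The substitution $\xi\mapsto1/\xi$ gives the relation between $s$ and $1/s$.

For $0<l<2m$,

$$\int_0^\infty\xi^{-l-1}\log(1+\xi^{2m})\,d\xi=\frac{\pi}{l\sin l\theta}.$$

Expanding $s/(s^2+\xi^2)$ to $k$ terms therefore yields, as $s\downarrow0$,

$$\log\Theta(s)=\sum_{l=1}^{2k}\frac{\sin(l\pi/2)}{l\sin l\theta}\,s^l+o(s^{2k}).$$

This polynomial is odd, so the second expansion in (3.2) follows from the first. The formula also shows that the Taylor polynomial $U$ of $\Theta$ satisfies, through order $2k$,

$$U(e^{i\theta}s)/U(e^{-i\theta}s)=e^{2i\arctan s}=(1+is)/(1-is).$$

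Comparing coefficients, we find that those of $U$ obey the recurrence

$$\beta_l\sin l\theta=\beta_{l-1}\cos(l-1)\theta, \tag{3.3}$$

which defines the $\beta_l$ in (1.3). Q.E.D.

Set $\beta_l=0$ for $l<0$. Then (3.3) holds for all integers $l\le2k$. In this section a hat denotes the Laplace transform.

**Lemma 3.2.** *The layers in $\mathcal H_{S_N}$ are given by*

$$\hat W=Q/\Theta-\Pi,\qquad\hat Z=s^mQ/\Theta-P,\qquad Q(s)=\sum_{i=-N}^{k-1}q_i(-s)^i,\quad q_i\in\mathbb R.$$

*Here $\Pi$ is the principal part of $Q/\Theta$ at $0$, and $P$ is the polynomial part of $s^mQ/\Theta$ at $\infty$. Moreover,*

$$\sum_\sigma C_\sigma s^{-\sigma-1}=s^{-m}P-\Pi, \tag{3.4}$$

$$\Lambda(j)=\sum_iq_i\beta_{j-i},\qquad\Lambda(m-1-j)=\sum_iq_i\beta_{i+j+1},\qquad0\le j<k. \tag{3.5}$$

**Proof.** By Lemma 3.1, the proposed $\hat W$ and $\hat Z$ are analytic and $O((1+|s|)^{-1})$ in the right half-plane. By the Paley–Wiener theorem they are transforms of $L_2$ functions. Since $\hat W-s^{-m}\hat Z=s^{-m}P-\Pi$, we have $W\in\mathcal H_{S_N}$ and (3.4).

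For $\Phi\in C_c^\infty(0,\infty)$, Parseval's identity gives

$$[W,\Phi]=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\{Q(s)\Theta(-s)-\Pi(s)-(-s)^mP(s)\}\,\hat\Phi(-s)\,ds .$$

The expression in braces is analytic in the left half-plane and grows at most polynomially. By (3.2) it is bounded near $0$. Since $\hat\Phi(-s)$ decreases rapidly in that half-plane, the integral vanishes. Thus $W$ is a layer.

If $W=0$, then $\Pi=0$ by (3.4), so $Q=0$. The layers in $\mathcal H_{S_N}$ form a space of dimension at most $k+N$, so all have been found.

To compute $\Lambda(j)$, let $R\to\infty$ in (3.1). The second term is $O(R^{j-m+1/2})$, which tends to zero. Write $\eta(x)x^j/j!=\int e^{-i\xi x}\rho(\xi)\,d\xi$ with $\rho$ a Schwartz function. The first term is then $R^j\int\hat W(i\xi/R)\rho(\xi)\,d\xi$. Now $\int(i\xi)^l\rho$ is $0$ for $l<j$ and $(-1)^j$ for $l=j$. Hence the limit is the coefficient of $(-s)^j$ in the expansion of $\hat W$ at $0$. This is the first formula in (3.5).

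At infinity, Lemma 3.1 gives

$$\hat Z=\sum_{j<k}z_js^{-j-1}+O(|s|^{-k-1}),\qquad z_j=(-1)^{j+1}\sum_iq_i\beta_{i+j+1}.$$

Therefore $Z\in H^k(0,\infty)$ and $Z^{(j)}(0)=z_j$. Let $\sigma=m-1-j$. Then $\zeta_\sigma=O(x^{-m-1})$ and $\hat\zeta_\sigma=s^j+O(s^m)$ as $s\downarrow0$. So $\int e_l\zeta_\sigma$ is $0$ for $l<j$ and $(-1)^j$ for $l=j$. Letting $R\to0$ in (3.1) and applying Taylor's formula,

$$\Lambda(\sigma)=-\lim_{R\to0}R^{-j}\int Z(Rx)\zeta_\sigma(x)\,dx=(-1)^{j+1}z_j .$$

This is the second formula. Q.E.D.

**Theorem 3.1.** *Let $W$ be a layer.*

(i) *Suppose that $N<k$, $W\in\mathcal H_{S_N}$, and $\Lambda$ vanishes on $S_N\setminus\{m-1\}$. Then $\Lambda(N)=M_N\Lambda(m-1)$.*

(ii) *If all coefficients except $C_{\alpha+r}$ vanish, then $\Lambda(0)=\beta_{k-1-r}C_{\alpha+r}$.*

(iii) *If all coefficients except $C_0$ vanish, then $\hat Z=-C_0s^{m-1}/\Theta$.*

**Proof.** For (i), write (3.5) as $\Lambda(\sigma)=\sum q_iv_i(\sigma)$. For both kinds of $\sigma$, (3.3) and $m\theta=\pi/2$ give

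$$v_i\sin(\sigma-i)\theta=v_{i+1}\cos(\sigma-i-1)\theta,\qquad-N\le i<k-1 .$$

Another solution of this recurrence is

$$u_i(\sigma)=\prod_{l=i+1}^{k-1}\cos(\sigma-l)\theta\;\prod_{l=-N}^{i-1}\sin(\sigma-l)\theta .$$

For integer $\sigma\in S_k$, none of the cosines vanishes. For the other $\sigma\in S_k$, none of the sines vanishes. In either case the solution space is one-dimensional and is spanned by $u(\sigma)$. Since $v_0(\sigma)\ne0$, we have $v(\sigma)=\omega(\sigma)u(\sigma)$ with $\omega(\sigma)\neq0$.

Now $\sum q_iu_i(\sigma)$ is a homogeneous polynomial of degree $k+N-1$ in $\cos\sigma\theta$ and $\sin\sigma\theta$. It vanishes on $S'=S_N\setminus\{m-1\}$, which gives $k+N-1$ distinct angles in $[0,\pi/2)$. It is therefore a multiple of $\prod_{\tau\in S'}\sin(\sigma-\tau)\theta$. Hence

$$\Lambda(N)=\Lambda(m-1)\,\frac{\omega(N)}{\omega(m-1)}\prod_{\tau\in S'}\frac{\sin(N-\tau)\theta}{\sin(m-1-\tau)\theta}.$$

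From $v_N(N)=1$ and $v_0(m-1)=1/\sin\theta$ we obtain

$$\frac1{\omega(N)}=\prod_{l=1}^{k-1-N}\cos l\theta\;\prod_{l=1}^{2N}\sin l\theta,\qquad
\frac1{\omega(m-1)}=\prod_{l=1}^{k}\sin l\theta\;\prod_{l=0}^{N-1}\cos l\theta .$$

The product over $S'$ equals

$$(-1)^{k-1}\prod_{l=1}^N\tan l\theta\;\prod_{l=2}^k\frac{\cos(N+l)\theta}{\sin(l-1)\theta}.$$

Multiplying these expressions gives $M_N$.

For (ii), use Lemma 3.2 with $N=0$. By (3.4), $P=C_{\alpha+r}s^{k-1-r}$. Then $Q$ is the polynomial part of $P(s)\Theta(1/s)$, and $\Lambda(0)=Q(0)=C_{\alpha+r}\beta_{k-1-r}$. For (iii), take $N=1$ and $Q=-C_0/s$. Q.E.D.

## 4. The Bias in the Interior

We split $K^{-1}w$ into a contribution from near $x$ and one from far away. The first is small.

**Lemma 4.1.** *If $\chi\in C_c^\infty(0,1)$, then*

$$\sup|\chi w|+\sup_I|K^{-1}(\chi w)|\lesssim\delta^{m+\mu}.$$

*For the constrained estimator with $g\in W^k_{2,BC}$, also $\|\chi w\|\lesssim\lambda$ for every $\chi\in C_c^\infty(-1,1)$.*

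**Proof.** We use three standard facts about a pseudodifferential operator of order $t$ (Hörmander, 1985, Section 18.1). It maps $H^s_{\rm comp}$ continuously into $H^{s-t}_{\rm loc}$. Its commutator with a smooth function has order $t-1$. Its kernel is smooth off the diagonal.

Extend $a_1$ smoothly. By (2.1), $L=D^kK^{-1}$ is such an operator of order $m$, and $\mathcal A=L^*1_{(-1,1)}L$ is one of order $2m$ on $(-1,1)$. For $H^m$ functions supported in a fixed compact subset of $[0,1)$,

$$T\phi=L\phi,\qquad\langle Tu,T\phi\rangle=\langle\mathcal Au,\phi\rangle,\qquad|||\phi|||\asymp\|\phi\|+\delta^m\|\phi\|_{H^m}.$$

Choose $\chi=\chi_0,\chi_1,\dots,\chi_{2k+2},\psi_1,\psi_2$ in $C_c^\infty(0,1)$, each equal to $1$ near the support of its predecessor. Put $A=\delta^{\mu-m}$, so that $\lambda A\asymp\delta^{m+\mu}$. Define

$$v=\psi_2w,\qquad\rho=(g^{(k)}+Tw-Lv)1_{(0,1)}.$$

Lemmas 2.1 and 2.2 give $\|\rho\|\lesssim A$. They also bound the coefficients of the polynomial part $p$ of $w$ by $O(A)$. In the interior of $\{\psi_2=1\}$,

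$$\rho=g^{(k)}-Lp+L[(1-\psi_2)w].$$

Thus $\rho$ is smooth there, with each derivative locally $O(A)$, and the same holds for $L^*\rho$. Consequently every derivative of $v_0=-\lambda\psi_1L^*\rho/f$ is $O(\lambda A)$.

Put $u=v-v_0$, so that $|||u|||\lesssim\delta^mA$. For $\phi\in H^m$ supported in the support of $\chi_{2k+2}$, (2.5) reads $B(v,\phi)=\int v_0\phi\,dF$. Therefore

$$|B(u,\phi)|=\Big|\int v_0\phi\,d(F-F_n)-\lambda\langle Lv_0,L\phi\rangle\Big|
\lesssim\lambda A\Big(\frac{d_n}\delta+\delta^m\Big)|||\phi|||
\lesssim\lambda A\delta^{\alpha+1/2}|||\phi|||. \tag{4.1}$$

For $\phi=\chi_iu$ we have the identity

$$B(\phi,\phi)=B(u,\chi_i\phi)+\lambda\langle(\mathcal A\chi_i-\chi_i\mathcal A)u,\phi\rangle .$$

Write $u=\chi_{i+1}u+(1-\chi_{i+1})u$. The last term is then at most a constant times

$$\lambda\|\chi_{i+1}u\|_{H^{m-1}}\|\phi\|_{H^m}+\lambda\|u\|\,\|\phi\|
\lesssim\{\delta|||\chi_{i+1}u|||+\lambda\|u\|\}\,|||\phi||| .$$

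Together with (4.1), this gives

$$|||\chi_iu|||\lesssim\delta|||\chi_{i+1}u|||+\lambda A\delta^{\alpha+1/2}.$$

After $2k+2>2m$ steps we obtain $|||\chi u|||\lesssim\lambda A\delta^{\alpha+1/2}$. Since $\chi w=\chi u+\chi v_0$, Lemma 2.1(ii) proves the first assertion.

For the second assertion, $w\in\mathcal W_\emptyset$ and $A=1$. Take the cutoffs in $C_c^\infty(-1,1)$, extend $g$ smoothly to the left, define $\rho$ with $1_{(-1,1)}$, and put $v_0=0$. The test functions vanish for $x<0$, and so do their images under $L$. In place of (4.1) we get $|B(u,\phi)|=\lambda|\langle L^*\rho,\phi\rangle|\lesssim\lambda\|\phi\|$. The same iteration gives $|||\chi w|||\lesssim\lambda$. Q.E.D.

The distant contribution depends on the moments of $w$. Put $\Lambda_*=M_Ng^{(k)}(0)$ in case (a), and $\Lambda_*=-\beta_{k-1-r}g^{(r)}(0)$ in case (b).

**Lemma 4.2.** *For $0\le j<k$, $\langle w,e_j\rangle_n=O(\delta^{\mu+j+1})$, and this moment is zero if $j<N$. In cases* (a) *and* (b),

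$$\langle w,e_N\rangle_n=f(0)\,\delta^{\mu+N+1}\{\Lambda_*+o(1)\}.$$

**Proof.** Consider

$$\delta^{-\mu}w(\delta\,\cdot),\qquad\delta^{m-\mu}z(\delta\,\cdot),\qquad\delta^{\sigma-\mu}c_\sigma ,$$

with the functions extended by zero beyond $1/\delta$. By Lemmas 2.1 and 2.2, the functions are bounded in $L_2(0,\infty)$ and the coefficients are bounded. Every subsequence thus has a further subsequence with weak limits $W$, $Z$, $C_\sigma$. Since $J^m$ is bounded on each $L_2(0,R)$, these define an element of $\mathcal H_{S_N}$. By Lemma 2.1(ii), $\delta^{m-\mu}(Tw)(\delta\,\cdot)$ also converges weakly to $Z$.

Let $\Phi$ be in $C_c^\infty(0,\infty)$ or equal to some $\eta e_\sigma$ with $\sigma\in S_k$, and put $\phi=\Phi(\cdot/\delta)$. Then $Z_\Phi\in L_1\cap L_2$. The function $C_{m-1}(\Phi)+JZ_\Phi$ is bounded and tends to zero at infinity; see (2.4). It follows that

$$\int Z_\Phi=-C_{m-1}(\Phi),\qquad\|T\phi-\delta^{-m}Z_\Phi(\cdot/\delta)\|=o(\delta^{1-m}),$$

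the latter by (2.3). Changing variables and using Lemma 2.1(iii), we obtain

$$\frac{\mathcal R(\phi)}{f(0)\delta^{\mu+1}}\longrightarrow[W,\Phi]-\gamma\,C_{m-1}(\Phi), \tag{4.2}$$

where $\gamma=g^{(k)}(0)$ if $\mu=m$, and $\gamma=0$ otherwise.

By (2.5), $W$ is a layer. In case (a), (2.5) also gives $\Lambda(m-1)=\gamma$ and $\Lambda=0$ on the rest of $S_N$. In case (b), the only nonzero coefficient is $C_\mu=-g^{(r)}(0)$. In both cases Theorem 3.1 gives $\Lambda(N)=\Lambda_*$.

Finally, $Te_j=0$ and $(1-\eta_\delta)e_j\in\mathcal W_\emptyset$. So, by (2.5) and (4.2),

$$\langle w,e_j\rangle_n=\mathcal R(e_j)=\mathcal R(\eta_\delta e_j)=f(0)\delta^{\mu+j+1}\{\Lambda(j)+o(1)\}.$$

For $j<N$ we have $\mathcal R(e_j)=0$ exactly. The original subsequence was arbitrary, so the lemma follows. Q.E.D.

**Lemma 4.3.** *Uniformly for $\varphi$ in bounded subsets of $C^{k+1}[0,1]$,*

$$\int w\varphi\,dF=\sum_{j<k}\varphi^{(j)}(0)\langle w,e_j\rangle_n+O(\delta^{m+\mu}+\delta^{\mu+N+1+\alpha}).$$

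**Proof.** Lemma 2.1(iii) with $\phi=e_0$ gives $\|w'\|_{L_1}\lesssim\delta^{\mu-1/2}$. Replacing $F$ by $F_n$ therefore costs $O(d_n\delta^{\mu-1/2})=O(\delta^{\mu+N+1+\alpha})$.

By Taylor's formula,

$$\varphi=\sum_{j<k}\varphi^{(j)}(0)e_j+\varphi^{(k)}(0)\eta_\delta e_k+\phi ,$$

where $\phi\in\mathcal W_\emptyset$ and

$$z_\phi=J^{1-\alpha}\varphi^{(k+1)}+\varphi^{(k)}(0)\delta^{-\alpha}\zeta_k(\cdot/\delta).$$

The middle term contributes $O(\delta^{\mu+k+1})$, since $\sup|w|\lesssim\delta^\mu$ and $F_n(\delta)\lesssim\delta$. By (2.3) and (2.4), $|T\phi(x)|\lesssim(x+\delta)^{-\alpha}$. Hence $\|T\phi\|_{L_1}\lesssim1$ and $\|T\phi\|\lesssim\delta^{-1/2}$. Since $\|Tw\|\lesssim\delta^{\mu+1/2-m}$, (2.5) gives

$$|\langle w,\phi\rangle_n|=\lambda|\langle Tw+g^{(k)},T\phi\rangle|\lesssim\delta^{m+\mu}.$$

Q.E.D.

**Proof of Theorem 1.1.** The variance is given by Lemma 2.3, and the assertion about the fitted curve by Lemma 4.1.

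Choose $\chi\in C_c^\infty(0,1)$ equal to $1$ near $I$. For $x\in I$,

$$E\hat g(x)-g(x)=K^{-1}(\chi w)(x)+\int w\varphi_x\,dF,\qquad
\varphi_x(t)=\frac{(1-\chi(t))\,\ell(x,t)\,1_{\{t<x\}}}{f(t)} .$$

The first term is $O(\delta^{m+\mu})$ by Lemma 4.1. The functions $\varphi_x$ are bounded in $C^{k+1}[0,1]$, and $f(0)\varphi_x^{(N)}(0)=\ell_N(x)$.

When $N<k$ we have $N+1<m$, so Lemmas 4.2 and 4.3 prove (a) and (b). When $N=k$, all the moments in Lemma 4.3 vanish and the remainder is $O(\delta^{2m})$. This proves (c) for the free estimator. For the constrained estimator, $\varphi_x$ is supported in $[0,\min I]$, so (c) follows from the second assertion of Lemma 4.1. Q.E.D.

## 5. Total Mass and Stereology

The endpoint $x=1$ does not appear in Theorem 1.1. It enters when the estimate is normalized to integrate to one.

**Theorem 5.1.** *Assume I–III, $a\equiv f\equiv1$, and $k\ge2$. In cases* (a) *and* (c) *of Theorem 1.1, $\operatorname{Var}\int_0^1\hat g\lesssim s_n/\delta$ and*

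$$E\int_0^1\hat g-\int_0^1g=-\delta^{k+1}\{\kappa\,g^{(k)}(1)+o(1)\},\qquad
\kappa=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{s^{-\alpha}}{\Theta(s)}\,ds>0 .$$

**Proof.** For $\phi\in\mathcal W_S$ we have $\int_0^1K^{-1}\phi=\int_0^1\phi\psi$, where $\psi(x)=e_{-\alpha}(1-x)$. This is $O(\delta^{-1/2}|||\phi|||)$, so the variance bound follows as in Lemma 2.3.

Put $\gamma=g^{(k)}(1)$. By Lemma 2.2, we may pass to a subsequence along which $\delta^{-m}w(1-\delta\,\cdot)$ and $z(1-\delta\,\cdot)$ converge weakly in $L_2(0,\infty)$. Call the limits $X$ and $Y$. The first sequence is also uniformly bounded.

Let $D_-^m$ be the adjoint of $D^m$. Taking $\phi=\Phi((1-\cdot)/\delta)$ in (2.5) and passing to the limit gives

$$\int_0^\infty\{X\Phi+(Y+\gamma)D_-^m\Phi\}=0,\qquad\Phi\in C_c^\infty(\mathbb R). \tag{5.1}$$

Equivalently, $Y=J^m(-X)-\gamma e_0$.

On $(0,1)$ we also have $z=D^m(w-p)$, and the coefficients of $p$ tend to zero by Lemma 2.1(i). Testing this relation with $\Phi((1-\cdot)/\delta)$ gives $\int Y\Phi=\int XD^m\Phi$ for $\Phi\in C_c^\infty(0,\infty)$. Thus $Y$ is a layer whose only coefficient is $C_0=-\gamma$. By Theorem 3.1(iii), the Laplace transform of $X$ is $-\gamma s^{m-1}/\Theta(s)$. Since $k\ge2$, Lemma 3.1 shows that this transform is in $H^1$ on the imaginary axis. Hence $X\in L_1$.

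Let $\chi$ be smooth, equal to $0$ for $x\le\frac14$ and to $1$ for $x\ge\frac12$. Put $\Psi_R=(1-\eta_R)e_{-\alpha}$, and decompose

$$\psi=(1-\chi)\psi+\eta_\delta(1-\cdot)\,\psi+\phi,\qquad\phi=\chi\,\delta^{-\alpha}\Psi_1((1-\cdot)/\delta).$$

By Lemmas 4.2 and 4.3, the first term contributes $O(\delta^{m+1})=o(\delta^{k+1})$ to $\int w\psi$. The second contributes $\delta^{k+1}\{\int X\eta e_{-\alpha}+o(1)\}$.

For the third term, $\phi\in\mathcal W_\emptyset$ and

$$z_\phi=\delta^{-\alpha-m}(D_-^m\Psi_1)((1-\cdot)/\delta)+O(1),\qquad|D_-^m\Psi_1(y)|\lesssim(1+y)^{-\alpha-m}\quad(y\ge0).$$

So $|||\phi|||\lesssim\delta^{-\alpha}$, and replacing $\langle w,\phi\rangle$ by $\langle w,\phi\rangle_n$ costs $O(\delta^{m+1})$. Applying (2.5) to $\phi$, we conclude that

$$\delta^{-k-1}\int_0^1 w\psi\longrightarrow\int_0^\infty X\eta e_{-\alpha}-\int_0^\infty(Y+\gamma)D_-^m\Psi_1 .$$

By (5.1), the right side is unchanged if $(\eta,\Psi_1)$ is replaced by $(\eta_R,\Psi_R)$. As $R\to\infty$, $D_-^m\Psi_R\to0$ in $L_1$ and $L_2$ by scaling. The limit therefore equals

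$$\int_0^\infty Xe_{-\alpha}=-\gamma\,\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{s^{m+\alpha-2}}{\Theta(s)}\,ds=-\gamma\kappa .$$

The first equality uses $e_{-\alpha}(y)=\pi^{-1}\sin(\pi\alpha)\int_0^\infty s^{\alpha-1}e^{-sy}ds$. The second uses the substitution $s\mapsto1/s$. The limit does not depend on the subsequence. Q.E.D.

We apply these results to the Poisson model for sections of spheres in Nychka and Cox (1989). There $K=J^{1/2}$, and $g(x)$ is proportional to the density of equatorial areas at $1-x$. In a section of area $b$, the observed values of $x$ form a Poisson process with intensity $bKg$.

Suppose that $g\in C^\infty[0,1]$ is positive on $(0,1)$. Use $n$ equal bins, where $b\to\infty$ and $n^2/b\to\infty$. Let $x_{in}$ be the bin midpoints, and let $y_{in}$ be $n/b$ times the bin counts. The centered data satisfy Assumption I with $s_n=1/b$, and Assumption II holds with $f\equiv1$ and $d_n=1/(2n)$.

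Since $Kg$ is $\sqrt x$ times a smooth function,

$$Ey_{in}-(Kg)(x_{in})=O(n^{-1/2}i^{-3/2}).$$

This vector has empirical norm $O(1/n)$. By the representation used in Lemma 2.3, it changes $\hat g(x)$ by $O(n^{-1}\delta^{-1})$ and $\int\hat g$ by $O(n^{-1}\delta^{-1/2})$. Both changes are negligible compared with the corresponding standard deviation bounds. Thus Corollary 1.2 holds for the regularized histogram.

Now let $k\ge2$, consider case (c), and take the bandwidth $\delta\asymp b^{-1/(4k+4)}$ of Corollary 1.2. Then

$$\hat g(x)-g(x)=O_P(b^{-(2k+1)/(4k+4)}).$$

However, Theorem 5.1 gives

$$\delta^{-k-1}\Big\{\frac{\hat g(x)}{\int\hat g}-\frac{g(x)}{\int g}\Big\}\longrightarrow\frac{\kappa\,g^{(k)}(1)\,g(x)}{(\int g)^2}\qquad\text{in probability.}$$

If $g^{(k)}(1)\ne0$, the normalized estimate at this bandwidth has error of exact order $b^{-1/4}$ at every interior point. This holds for every $k\ge2$, even when the boundary conditions are correct.

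The loss can be avoided by taking the denominator from a second fit. Use the free estimator with $N=0$ and bandwidth $b^{-1/(2k+3)}$. By Theorem 5.1, its integral has error $O_P(b^{-(k+1)/(2k+3)})$. Since $(k+1)/(2k+3)>(2k+1)/(4k+4)$, the resulting ratio retains the rate of $\hat g(x)$.
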